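# Inference-time Alignment with Hölder Rewards of Order below Two: Sharp Oracle Complexity and a Provable Advantage of Unique Maximizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nishikawa & Suzuki (2026a) bound the regret of multi-step reward learning when the $\epsilon$-optimal responses to every prompt lie between two concentric balls, with radii of order $\epsilon^{1/b}$ and $\epsilon^{1/a}$. We determine the best possible exponent when the reward and its optimal value have Hölder–Zygmund smoothness $s<2$, and $s\le b<a$. Let $d_X,d_Y$ be the prompt and response dimensions, and put $\omega=1/b-1/a$. With $n$ noisy queries at chosen prompt–response pairs, the minimax regret is $n^{-1/E}$ up to logarithmic factors, where

$$E=2+\frac{d_X}{s}+\omega d_Y-\frac{\omega\,(d_Y/a-1/s)_+}{2+d_Y/b-\omega}.$$

The first three terms are the usual zooming exponent. We show that they give the exact answer if the outer ball is replaced by a union of two balls. The last term arises because a unique maximizer moves continuously with the prompt and can be caught while it moves. The matching lower bound hides the maximizer along a space-filling curve. With i.i.d. prompts, an improvement over zooming exists exactly when $sd_Y>a$, and the exponent is again $E$ if $d_X=1$.

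## 1. Introduction

Inference-time alignment uses a reward to choose among the responses of a pre-trained language model. Much of its theory takes the reward model as given (Huang et al., 2025; Sriraman & Block, 2026). Nishikawa & Suzuki (2026a), abbreviated NS below, include the cost of learning it. They place the reward in a Besov space and bound the regret of an algorithm that alternates between fitting and sampling.

Their key assumption is geometric. For every prompt $x$, the set of $\epsilon$-optimal responses contains a ball of radius about $\epsilon^{1/b}$ and lies in a ball of radius about $\epsilon^{1/a}$, both centered at the maximizer $y^*(x)$. NS prove no lower bound on the regret.

There is a natural guess for the optimal rate. At one prompt, the inner ball has $\epsilon^{-\omega d_Y}$ possible positions in the outer ball, and testing one costs $\epsilon^{-2}$ queries. Smoothness $s$ leaves $\epsilon^{-d_X/s}$ essentially different prompts. The product is $\epsilon^{-E_0}$, where

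$$E_0:=2+d_X/s+\omega d_Y .$$

This count overlooks one consequence of the assumption. The maximizer is unique at every prompt, so it cannot jump from one hiding place to another. We therefore ask:

> *How many reward queries does this geometry require, and can a learner profit from the continuity of the optimal response?*

We answer this for rewards and optimal values in $B^s_{\infty,\infty}$, with $s<2$, $s\le b<a$ and sufficiently loose constants in the two radii. As in NS, regret is measured away from the boundary of the prompt space.

1. **The sharp exponent.** If the learner chooses its queries, the minimax regret is $n^{-1/E}$ up to logarithms. We have $E<E_0$ exactly when $sd_Y>a$. This holds throughout the corresponding parameter range of NS once $d_Y\ge2$. The lower bound does not need $s<2$.

2. **Uniqueness causes the improvement.** If the near-optimal responses may occupy two balls, the sharp exponent is $E_0$. The two classes obey the same volume and covering bounds up to a factor of two. Hence no analysis based only on those bounds can reach $E$ when $E<E_0$.

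3. **The improvement survives with i.i.d. prompts.** When prompts are sampled rather than chosen, $E_0$ can still be improved exactly when $sd_Y>a$. For scalar prompts the sharp exponent is still $E$.

### 1.1. Other Related Works

**Optimization of a single function.** Rates governed by the size of near-optimal sets go back to Auer et al. (2007) and Bubeck et al. (2011). The dimension $\omega d_Y$ for two-sided growth appears in Munos (2011). Wang et al. (2018) prove local minimax rates, Singh (2021) treats Besov balls, and Du & Hong (2026) give lower bounds under growth conditions. These problems have no prompt, so the maximizer does not move.

**Contextual problems.** The closest general bound is the contextual zooming theorem of Slivkins (2014); see also Krishnamurthy et al. (2020). For Lipschitz rewards with $b=1$, its cumulative regret bound corresponds to the exponent $E_0$. Its lower bounds concern classes constrained by packing numbers. Our results show that, for the regret of the final policy, a unique maximizer allows a polynomially better rate. Recent work on learning rewards for alignment studies other reward classes (Hanneke et al., 2026; Nishikawa & Suzuki, 2026b).

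**Techniques.** Following a solution as a parameter varies is the idea of continuation methods (Allgower & Georg, 1990). We never follow the maximizer locally, because nearly optimal decoys could divert such a search. Lemma 5 uses random sampling in the manner of Clarkson (1995). Our hard rewards are sums of dyadic cutoffs, in the spirit of Whitney's extension construction (Stein, 1970).

### 1.2. Notations

Let $\Omega_X=[0,1]^{d_X}$, $\Omega_Y=[0,1]^{d_Y}$ and $d=d_X+d_Y$, with $d_X,d_Y\ge1$. Fix $\eta\in(0,1/4]$, and let $\Omega_X^{[\eta]},\Omega_Y^{[\eta]}$ be the corresponding cubes $[\eta,1-\eta]^{d_X}$ and $[\eta,1-\eta]^{d_Y}$. We write $|\cdot|$ for the Euclidean norm, $B(y,\rho)$ for a closed ball, and $\lambda$ for Lebesgue measure. A $w$-net is a maximal $w$-separated subset.

The symbols $\lesssim$ and $O$ hide constants depending on the fixed parameters, and $\widetilde O$ also hides logarithmic factors. For each *level* $j\ge0$, put

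$$t_j=2^{-j},\qquad e_j=t_j^s,\qquad w_j=e_j^{1/b},\qquad \rho_j=e_j^{1/a}.$$

Thus $t_j\le w_j\le\rho_j\le1$. At accuracy $e_j$, the prompt scale is $t_j$, the inner radius is $w_j$ and the outer radius is $\rho_j$.

## 2. Problem Setting

### 2.1. Inference-time Alignment

A call to the oracle at $(x,y)$ returns $r(x,y)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ fixed. An adaptive, possibly randomized algorithm makes at most $n$ calls and outputs a policy $\widehat\pi$. Define

$$r^*(x)=\max_y r(x,y),\qquad g(x,y)=r^*(x)-r(x,y).$$

The prompt distribution $P_X$ has a density bounded above and below by positive constants. We use the regret of Theorem 10 in NS:

$$\mathcal R(\widehat\pi)=\mathbb E_{x\sim P_X\mid\Omega_X^{[\eta]}}\,\mathbb E_{y\sim\widehat\pi(\cdot\mid x)}\,g(x,y).$$

Let $\mathfrak R_n(\mathcal F)$ be the minimax expected regret over a class $\mathcal F$ when the algorithm chooses both $x$ and $y$. Let $\mathfrak R_n^{\rm iid}(\mathcal F)$ be the same quantity when each prompt is drawn from $P_X$ before the response is chosen, as in the algorithms of NS. Clearly $\mathfrak R_n\le\mathfrak R_n^{\rm iid}$.

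### 2.2. Rewards with One or Two Peaks

With $k=\lfloor s\rfloor+1$, the $B^s_{\infty,\infty}$ norm is

$$\|f\|_s=\|f\|_\infty+\sup_{v\ne0}|v|^{-s}\|\Delta_v^kf\|_\infty,$$

where $\Delta_v^k$ is the $k$-th difference, taken within the domain.

**Definition 1.** Let $0<s\le b<a$ and $L\ge1$. The class $\mathcal F_2$ consists of the continuous rewards with $\|r\|_s\le1$ and $\|r^*\|_s\le1$ that have the following property. For every $x\in\Omega_X$ there are $y^*(x)\in\Omega_Y^{[\eta]}$ and $y^\dagger(x)\in\Omega_Y$ such that, for all $y\in\Omega_Y$,

$$L^{-1}\min\{|y-y^*(x)|,|y-y^\dagger(x)|\}^a\le g(x,y)\le L|y-y^*(x)|^b. \tag{1}$$

The class $\mathcal F_1\subset\mathcal F_2$ requires in addition that $y^\dagger=y^*$.

**Remark.** Up to constants, $\mathcal F_1$ is the class given by conditions (A1), (A3) and (A4) in Assumption 9 of NS, with $p=q=\infty$, $a=d/\beta$, $b=d/\gamma$ and $\beta<\gamma$. We do not require their lower bound on $\beta$.

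We omit their covering condition (A2), because as printed it is incompatible with (A1). It asks that the $\delta$-covering number of $\overline S_\epsilon=\{g\le\epsilon\}$ be at most $C(1+\delta^{-d}\lambda(\overline S_\epsilon))$ for all small $\epsilon$ and $\delta$. This set projects onto $\Omega_X$, so its covering number is $\gtrsim\delta^{-d_X}$. But (A1) forces $\lambda(\overline S_\epsilon)\to0$ as $\epsilon\to0$.

We use the abbreviations

$$\kappa=\frac{d_Y}{a}-\frac1s,\qquad A=2+\frac1s+(d_Y-1)\omega,\qquad \zeta=\frac{d_X-1}{s}.$$

They satisfy $A+\kappa=2+d_Y/b-\omega$ and $A+\zeta+\omega=E_0$. The exponents in our results are

$$E=E_0-\frac{\omega\kappa_+}{A+\kappa},\qquad E_{\rm iid}=E_0-\frac{\omega\kappa_+}{A+\kappa+\zeta}.$$

When $\kappa>0$, the choice $\theta=(2+d_Y/b)/(A+\kappa)>1$ gives

$$\delta\asymp\epsilon^\theta\quad\Longrightarrow\quad \epsilon^{-2-d_Y/b}\delta^{\kappa}\asymp\delta^{-A}\asymp\epsilon^{-(E-\zeta)}. \tag{2}$$

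## 3. Lower Bounds for Arbitrary Algorithms

**Theorem 2.** *Let $0<s\le b<a$. There is $L_0=L_0(s,a,b,d_X,d_Y)$ such that, for $L\ge L_0$ and all sufficiently large $n$,*

$$\mathfrak R_n(\mathcal F_1)\gtrsim n^{-1/E},\qquad \mathfrak R_n(\mathcal F_2)\gtrsim n^{-1/E_0}.$$

The mixed norms of NS are dominated by the supremum norm. Hence the bound also holds for their spaces $B^s_{(\infty,p),\infty}$, for every $p$.

**Proof sketch.** In each prompt cell of side about $\epsilon^{1/s}$, we hide a peak of height $\epsilon$ and radius $\epsilon^{1/b}$. For $\mathcal F_2$, the peak simply rises at a random location. For $\mathcal F_1$, the maximizer must travel there continuously.

We let a broad, visible summit move along a fixed curve. At a random time the maximizer separates from it, and the summit continues as a decoy. The curve may be Hölder of order $s/a$. If $sd_Y\le a$, it can fill the whole outer ball, so the maximizer can be left anywhere and the bound $E_0$ follows.

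If $sd_Y>a$, the curve is too smooth to fill the ball. The maximizer then leaves it by a thin ridge of height $\delta$ and length $\delta^{1/a}$, in a random direction. Per line of cells, catching the ridges costs $\delta^{-A}$ queries. Searching the neighborhood of the curve for the peaks costs $\epsilon^{-2-d_Y/b}\delta^\kappa$. Equation (2) balances these costs, and there are $\epsilon^{-\zeta}$ lines. Appendix A contains the proof.

## 4. Multi-step Algorithm and its Analysis

### 4.1. Algorithm

The algorithm uses the two costs from the lower bound constructively. It first records a few *marks* near the path of the maximizer, and then searches around them. It is needed only for $\kappa>0$, since ordinary elimination suffices otherwise (Appendix B.2).

Rescale $\Omega_X^{[\eta]}$ to the unit cube. A level-$j$ cube is a closed dyadic cube of side $t_j$. For such a cube $Q$, let $P_Q$ be the point mass at its center if prompts are chosen, and $P_X\mid Q$ if they are sampled. Write $r_Q(y)$ and $g_Q(y)$ for the averages of $r(\cdot,y)$ and $g(\cdot,y)$ under $P_Q$.

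Fix levels $m\le J$, and put

$$\epsilon=e_m,\qquad\delta=e_J,\qquad\ell=\rho_J,\qquad\Lambda=C_0\log(1/\epsilon).$$

To *evaluate $y$ at $Q$ to accuracy $e$* is to average $\lceil2(1+\sigma^2)\Lambda e^{-2}\rceil$ calls at $(x,y)$, with independent $x\sim P_Q$. The constants $C_0,\dots,C_3$ are sufficiently large.

We work separately on each of the $\epsilon^{-\zeta}$ lines parallel to the first axis through the centers of the level-$m$ cubes. Identify a line with $[0,1]$. For a level-$j$ dyadic interval $I$ on it, let $Q_I$ be a level-$j$ cube containing $I$.

---

**Algorithm 1** (on one line)

**Stage 1: marking.** For $j=0,\dots,J$ and each level-$j$ interval $I$:

1. Draw an independent Poisson process $\Pi_I$ on $\Omega_Y$ with intensity $\nu_j=C_1\Lambda/(\ell w_j^{d_Y-1})$.
2. Set $\mathcal W_I=\Omega_Y$ if $j=0$. Otherwise set $\mathcal W_I=B(\widehat y_{I'},C_2\rho_j)$, where $I'$ is the parent of $I$.
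3. Evaluate the points of $\Pi_I\cap\mathcal W_I$ at $Q_I$ to accuracy $e_j$. Let $\widehat y_I$ be the best one, or an arbitrary point if there is none. The best $\lceil8\Lambda\rceil$ points, or all if there are fewer, are the *marks* of $I$.

**Stage 2: searching.** For each dyadic interval $W$ of level at most $m$, and each $j<m$:

4. Form a matrix $V$ whose rows are the level-$m$ cubes centered on $W$. Its columns are the marks of all intervals contained in $W^+$, the union of $W$ and its neighbors of the same level. Skip $W$ if there are no such marks.
5. Define $V(Q,z)$ as the largest evaluation at $Q$, to accuracy $e_j$, over a $w_m$-net of $B(z,C_3\ell)\cap\Omega_Y$. An entry is computed only when first read.
6. Apply Lemma 5 with $\phi=\epsilon/e_j$. The response attaining the entry selected in row $Q$ becomes a *candidate* for $Q$.

**Stage 3: selecting.** Evaluate the candidates of each level-$m$ cube $Q$ to accuracy $\epsilon$. Use the best one, $\widehat y_Q$, for every prompt in $Q$.

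---

### 4.2. Theoretical Guarantee

**Theorem 3.** *Let $0<s<2$, $s\le b<a$ and $L\ge1$. Then*

$$\mathfrak R_n(\mathcal F_1)\le\widetilde O(n^{-1/E}),\qquad \mathfrak R_n^{\rm iid}(\mathcal F_1)\le\widetilde O(n^{-1/E_{\rm iid}}),\qquad \mathfrak R_n^{\rm iid}(\mathcal F_2)\le\widetilde O(n^{-1/E_0}).$$

*Each bound is attained with $O(\log n)$ rounds of adaptivity by an algorithm that knows the class parameters.*

Since $E_{\rm iid}=E$ when $d_X=1$ or $\kappa\le0$, Theorems 2 and 3 give all three claims of the introduction.

**Remark (comparison with NS).** At $p=\infty$, NS require $1+d/(2s)\le\beta\le\gamma\le d/s$. For $d_Y\ge2$ this implies $\kappa>0$. It also implies $v:=2s/(2s+d)\le1/2$. The regret exponent stated in their Theorem 10 is therefore at most

$$\frac{v\,\bigl(1+v\gamma/(2+\gamma)\bigr)}{2+\gamma(1-2v^2)}\le\frac{v(1+\gamma/4)}{2+\gamma/2}=\frac{s}{2s+d}<\frac1{E_0}.$$

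For example, take $s=b=1$, $a=3/2$, $d_X=1$ and $d_Y=5$. Their exponent is at most $27/736\approx0.037$. The zooming exponent is $3/14\approx0.214$, and the optimal one is $20/91\approx0.220$.

**Proof sketch.** A moving maximizer sweeps out a tube, which is easier to hit than a ball. If many sampled responses are nearly optimal, Stage 1 can zoom in. If few are, it can afford to mark them all, so a hit on the tube is retained even among decoys.

**Lemma 4 (Marks).** *Let $r\in\mathcal F_1$, $s<2$, $\kappa>0$ and $J=O(m)$. There is a partition of the line into intervals, called blocks, such that the following holds with probability $1-O(2^Je^{-\Lambda})-\Pr(\text{an evaluation is inaccurate})$. Each block $\mathcal B$ contains a dyadic interval with a mark $z_{\mathcal B}$ satisfying*

$$|y^*(x)-z_{\mathcal B}|\le C_3\ell\quad\text{for all }x\in\mathcal B.$$

The algorithm knows neither the blocks nor the correct marks. A long block contains too many marks to test at every prompt. However, one mark serves the whole block, and the next lemma exploits this.

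**Lemma 5 (Competing with every column).** *Let $V$ be a real $M\times P$ matrix, $\phi\in(0,1]$ and $\Lambda\ge1$. There is a randomized procedure with $O(\log 2P)$ rounds that selects one entry $v(i)$ in each row $i$. With probability at least $1-(2M+P)\log_2(2P)e^{-\Lambda}$, it reads*

$$O\bigl(\Lambda(1+P/M)\phi^{-1}\log 2P\bigr)$$

*entries per row, and every column $z$ has $V(i,z)>v(i)$ in at most $\phi M$ rows.*

At accuracy $e_j$, Stage 2 fails on an $O(\epsilon/e_j)$ fraction of prompts. Each level therefore contributes $O(\epsilon)$ to the regret. Appendix B contains the proofs.

## 5. Conclusion

For Hölder–Zygmund smoothness below two and chosen prompts, we have determined the oracle complexity under the two-ball geometry of NS with unequal exponents, up to logarithms. Continuity of a unique maximizer saves a polynomial factor precisely when its path is too smooth to fill the response space.

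**Limitation and future work.** We do not claim that the lower bound is tight for $p<\infty$ or $s\ge2$. With i.i.d. prompts, $d_X\ge2$ and $\kappa>0$, we locate the exponent only between $E$ and $E_{\rm iid}$. Our algorithm needs the class parameters and does not fit a neural network. Whether a neural reward model can attain these rates remains open.

## A. Proofs for Section 3

In both appendices, $D=d_Y$.

### A.1. Building Rewards from Layers

Call a function *$j$-smooth* if its derivatives of order $i\le\lfloor s\rfloor+1$ are $O(t_j^{-i})$. Sums and products of boundedly many such functions are $j$-smooth. To *mollify at level $j$* is to convolve with a fixed smooth probability density, rescaled to have support in the open ball of radius $t_j$. A mollified indicator is $j$-smooth and takes values in $[0,1]$.

For a continuous map $z:\Omega_X\to\Omega_Y$ and $w\ge t_j$, let $\chi_j[z,w]$ be the level-$j$ mollification of the indicator of

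$$\{(x,y)\in\mathbb R^d:\ |x-x'|<t_j\text{ and }|y-z(x')|<2w\text{ for some }x'\in\Omega_X\}.$$

It has two properties.

- **(C1)** It equals $1$ at $(x,y)$ if $|y-z(x)|\le w$.
- **(C2)** Its value at $(x,y)$ depends only on the points $z(x')$ with $|x'-x|\le2t_j$. It vanishes unless one of them is within $3w$ of $y$.

**Lemma 6.** *For $j\ge0$, let $f_j(x,y)\in[0,2]$ and $\psi_j(x)\in[0,1]$ be $j$-smooth, and put $\mathsf d_j=1+\psi_j-f_j$. Suppose that for each $x$ there are $y^*(x)\in\Omega_Y^{[\eta]}$ and $y^\dagger(x)\in\Omega_Y$ such that, for all $j$:*

1. *$\mathsf d_j\ge0$ everywhere;*
2. *$\mathsf d_j=0$ if $|y-y^*(x)|\le w_j$;*
3. *$\mathsf d_j\ge1$ if $y$ is farther than $C\rho_j$ from both points.*

*For a small constant $\alpha>0$ and large $L$, the reward $r=\alpha\sum_je_jf_j$ belongs to $\mathcal F_2$ and has $g=\alpha\sum_je_j\mathsf d_j$. It belongs to $\mathcal F_1$ if $y^\dagger=y^*$.*

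*Proof.* By conditions 1 and 2, every layer is maximized at $y^*(x)$. Thus $r^*=\alpha\sum_je_j(1+\psi_j)$, and the formula for $g$ follows. With $k=\lfloor s\rfloor+1>s$,

$$\|\Delta_v^kr\|_\infty\lesssim\alpha\sum_jt_j^s\min\{1,(|v|/t_j)^k\}\lesssim\alpha|v|^s.$$

The same holds for $r^*$, so both norms are at most $1$ for small $\alpha$.

Condition 2 gives $g\le2\alpha\sum_{j:\,w_j<|y-y^*|}e_j\lesssim|y-y^*|^b$. If $y$ has distance $\xi>0$ from $\{y^*,y^\dagger\}$, condition 3 gives $g\ge\alpha\max\{e_j:C\rho_j<\xi\}\gtrsim\xi^a$. ∎

### A.2. From Hidden Peaks to Regret

Let $m$ be large, $H=t_m$ and $\epsilon=e_m$. Partition $\Omega_X$ into cubes of side $16H$, called *cells*. Let $u(x)\in[0,8H]$ be the distance from $x$ to the boundary of its cell. This function is $1$-Lipschitz. The *core* of a cell is the part where $u\ge6H$.

Each cell will be either *off*, or *on* with a random parameter $\vartheta$.

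**Lemma 7.** *Suppose that for all large $m$, every configuration of the cells defines a reward in $\mathcal F$. Suppose also that switching on a cell $Q$ adds a function $\Xi_\vartheta$, supported on $Q\times\Omega_Y$ and not depending on the other cells, such that:*

1. *$\mathbb E_\vartheta\,\Xi_\vartheta(x,y)^2\lesssim\epsilon^F$ for all $(x,y)$, where $F>0$ is fixed;*
2. *there is a point $Z=Z(\vartheta)$ with $\sup_y\Pr(|y-Z|\le3w_m)\le1/4$;*
3. *when $Q$ is on, $g(x,y)\gtrsim\epsilon$ whenever $x$ is in its core and $|y-Z|>3w_m$.*

*Then $\mathfrak R_n(\mathcal F)\gtrsim n^{-1/(F+d_X/s)}$ for large $n$.*

*Proof.* There are $M\asymp\epsilon^{-d_X/s}$ cells inside $\Omega_X^{[\eta]}$. Switch each on independently with probability $1/2$, and leave all other cells off. Let $N_Q$ count the queries with prompt in the interior of $Q$. Then

$$\sum_Q\mathbb E[N_Q\mid Q\text{ off}]\le2n.$$

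So at least $M/2$ cells have $\mathbb E[N_Q\mid Q\text{ off}]\le4n/M$. Fix one of them.

Let $\mathbb P_1$ be the joint law of all parameters, the transcript and the output, given that $Q$ is on. Let $\mathbb P_0$ be the corresponding law given that $Q$ is off, with $\vartheta$ drawn independently. The continuous function $\Xi_\vartheta$ vanishes on the boundary of $Q$. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac1{2\sigma^2}\mathbb E_0\sum_i\Xi_\vartheta(x_i,y_i)^2\lesssim\frac{n\epsilon^F}{M}.$$

The inequality uses that $\vartheta$ is independent of the queries under $\mathbb P_0$.

Choose the smallest $m$ with $n\le c\,\epsilon^{-F-d_X/s}$, where $c$ is a small constant. Then the divergence is at most $1/8$, and Pinsker's inequality bounds the total variation distance by $1/4$.

Fix $x$ in the core and draw $y\sim\widehat\pi(\cdot\mid x)$. Under $\mathbb P_0$, this response is independent of $Z$. Hence $|y-Z|\le3w_m$ has probability at most $1/4$ under $\mathbb P_0$, and at most $1/2$ under $\mathbb P_1$. The expected gap at $x$ under the prior is therefore $\gtrsim\epsilon$. The cores of these $M/2$ cells carry a constant share of the prompt distribution. ∎

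### A.3. Proof of Theorem 2 for $\mathcal F_1$

We use the following classical fact (Milne, 1980). There is a map $\mathcal H:[0,1]\to[0,1]^D$ that is Hölder continuous of order $1/D$ and sends Lebesgue measure to Lebesgue measure. Let $y_0$ be the center of $\Omega_Y$.

**The decoy path.** We define a curve $\widetilde c$ on $[0,H]$ and extend it by a constant beyond $H$.

If $\kappa\le0$, put $\tau=0$, $R=\rho_m$ and $\widetilde c(u)=y_0+R\mathcal H(u/H)$. Since $1/D\ge s/a$, this curve is $(s/a)$-Hölder with constant $O(1)$.

If $\kappa>0$, put

$$J=\lceil\theta m\rceil,\quad\tau=t_J,\quad\delta=e_J,\quad\ell=\rho_J,\quad R=(H/\tau)^{1/D}\ell.$$

Then $R^D=H\delta^\kappa$ and $R\le\rho_m$. Let $\widetilde c$ be the piecewise linear interpolation of $y_0+R\mathcal H(u/H)$ at the multiples of $\tau$. It stays within $O(\ell)$ of the curve it interpolates. For $h=|u-u'|$,

$$|\widetilde c(u)-\widetilde c(u')|\lesssim\begin{cases}\ell h/\tau,&h\le\tau,\\ \ell(h/\tau)^{1/D},&h\ge\tau.\end{cases}$$

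Since $1/D<s/a\le1$, both bounds are at most $\ell(h/\tau)^{s/a}=h^{s/a}$.

**The true path.** Let $\vartheta=(T,U)$, where $T$ is uniform on $[0,H]$ and $U$ is independent and uniform on $\{1/2\le|U|\le1\}$. Define

$$\widetilde z(u)=\widetilde c(\min\{u,T\})+\min\{(u-T)_+,\tau\}^{s/a}\,U.$$

This curve is also $(s/a)$-Hölder. It agrees with $\widetilde c$ up to time $T$, and is constant from time $T+\tau$ onward. Call its final position $Z$.

The density of $Z$ is $O(R^{-D})$. For $\kappa\le0$, this holds because $Z$ is uniform on a cube of side $R$. For $\kappa>0$, the density at $y$ is at most

$$O(\ell^{-D})\Pr(|\widetilde c(T)-y|\le\ell)\lesssim\ell^{-D}(\ell/R)^D,$$

because $\mathcal H$ preserves measure.

Put $c(x)=\widetilde c(u(x))$. Put $z(x)=\widetilde z(u(x))$ in cells that are on, and $z(x)=c(x)$ in the others. Both maps equal $\widetilde c(0)$ on cell boundaries, so both are $(s/a)$-Hölder on $\Omega_X$ with constant $O(1)$. They stay within $O(\rho_m)$ of $y_0$, hence in $\Omega_Y^{[\eta]}$.

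**The reward.** Let $\psi_j$ be the level-$j$ mollification of the indicator of the set of prompts whose cell is on and which satisfy $u(x)>T+4t_j$. It vanishes in cells that are off. In a cell that is on,

$$\psi_j=0\ \text{ if }u\le T+3t_j,\qquad\psi_j=1\ \text{ if }u\ge T+5t_j.$$

In particular, $\psi_j\equiv0$ for $j<m-1$. By the Hölder bounds, there is a constant $K\ge1$ such that

$$\psi_j(x)<1\quad\Longrightarrow\quad|z(x)-c(x)|+w_j\le K\rho_j. \tag{3}$$

Set $\chi_j^c=\chi_j[c,K\rho_j]$ and $\chi_j^z=\chi_j[z,w_j]$, and define

$$f_j=\chi_j^c+\psi_j\chi_j^z(2-\chi_j^c).$$

We check the conditions of Lemma 6 with $y^*=y^\dagger=z$.

1. We have $0\le f_j\le(1-\psi_j)\chi_j^c+2\psi_j\le1+\psi_j$.
2. Suppose $|y-z(x)|\le w_j$, so that $\chi_j^z=1$. If $\psi_j=1$, then $f_j=2$. Otherwise (3) and (C1) give $\chi_j^c=1$. In both cases $f_j=1+\psi_j$.
3. Suppose $|y-z(x)|>C\rho_j$ with $C$ large. Then (C2) and the Hölder bound give $\chi_j^z=0$. If $\psi_j=1$, then $\mathsf d_j=2-\chi_j^c\ge1$. Otherwise (3) and (C2) give $\chi_j^c=0$, so again $\mathsf d_j\ge1$.

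Thus $r=\alpha\sum_je_jf_j$ belongs to $\mathcal F_1$.

**The information in one query.** Switching on a cell adds, in that cell,

$$\Xi_\vartheta=\alpha\sum_{j\ge m-1}e_j\psi_j\chi_j^z(2-\chi_j^c).$$

If $\psi_j(x)\ne0$, then $x$ is at least $3t_j$ from the cell boundary. By (C2), $\Xi_\vartheta$ does not depend on the other cells.

Fix $(x,y)$. The $j$-th term can be nonzero only if some $u'$ satisfies

$$|u'-u(x)|\le2t_j,\qquad u'\ge T+t_j,\qquad|y-\widetilde z(u')|\le3w_j.$$

There are two cases.

*The maximizer has stopped: $u'\ge T+\tau$.* Then $|y-Z|\le3w_j$, which has probability $O((w_j/R)^D)$.

*The maximizer is moving: $u'<T+\tau$.* This requires $t_j<\tau$ and $|T-u(x)|\le3\tau$. The latter event has probability $O(\tau/H)$. Moreover, $y$ must be within $3w_j$ of $\widetilde c(T)+\xi U/|U|$ for some $\xi\ge\rho_j/2$.

Given $T$, this last event has probability $O((w_j/\rho_j)^{D-1})$. The bound is trivial if $w_j\ge\rho_j/12$. Otherwise the event confines the uniformly distributed direction of $U$ to an angle $\arcsin(6w_j/\rho_j)$ around $y-\widetilde c(T)$.

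Since $w_j/\rho_j=e_j^\omega$, Minkowski's inequality gives

$$\bigl(\mathbb E\,\Xi_\vartheta(x,y)^2\bigr)^{1/2}\lesssim\sum_{j\ge m-1}e_j(w_j/R)^{D/2}+(\tau/H)^{1/2}\sum_{j:\,t_j<\tau}e_j^{1+(D-1)\omega/2}.$$

Both sums are geometric. For $\kappa\le0$, the second is empty and $\mathbb E\,\Xi_\vartheta^2\lesssim\epsilon^{2+D\omega}$. For $\kappa>0$, equation (2) gives

$$\mathbb E\,\Xi_\vartheta^2\lesssim H^{-1}\bigl(\epsilon^{2+D/b}\delta^{-\kappa}+\delta^A\bigr)\asymp\epsilon^{E-d_X/s}.$$

In both cases, condition 1 of Lemma 7 holds with $F=E-d_X/s$.

**The remaining conditions.** The same computation shows that $(w_m/R)^D\lesssim\epsilon^{F-2}$. Also $F>2$, because $E>E_0-\omega$. This gives condition 2 for large $m$.

For $x$ in the core of a cell that is on, we have $\psi_m(x)=1$, and $z(x')=Z$ whenever $|x'-x|\le2H$. So $|y-Z|>3w_m$ implies $\chi_m^z=0$ and $\mathsf d_m\ge1$. This gives condition 3. Lemma 7 now yields $\mathfrak R_n(\mathcal F_1)\gtrsim n^{-1/E}$. ∎

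### A.4. Proof of Theorem 2 for $\mathcal F_2$

Let $\vartheta=Z$ be uniform on $y_0+[0,\rho_m]^D$. Use constant paths, and set

$$\chi_j^c=\chi_j[y_0,(1+\sqrt D)\rho_j],\qquad\chi_j^Z=\chi_j[Z,w_j].$$

In a cell that is on, let $\psi'$ and $\psi''$ be the level-$m$ mollifications of the indicators of $\{u>2H\}$ and $\{u>4H\}$ within that cell. In the other cells, set both to zero. Then $\psi'=1$ wherever $\psi''>0$, and $\psi''=1$ on the core of a cell that is on.

For $j<m$, take $f_j=\chi_j^c$ and $\psi_j=0$. For $j\ge m$, take

$$f_j=\chi_j^c+\psi'\chi_j^Z(1-\chi_j^c)+\psi''\chi_j^Z,\qquad\psi_j=\psi''.$$

Let $(y^*,y^\dagger)=(Z,y_0)$ where $\psi''>0$, and $(y_0,Z)$ elsewhere. In cells that are off, put $Z=y_0$.

We have $f_j\le1+\psi_j$, with equality within $w_j$ of $y^*$. For $j<m$, this uses $|Z-y_0|\le\sqrt D\rho_j$. Each $f_j$ vanishes at distance more than $C\rho_j$ from both points. Lemma 6 therefore gives $r\in\mathcal F_2$.

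Switching on a cell adds at most $2\alpha\sum_{j\ge m}e_j\mathbf 1\{|y-Z|\le3w_j\}$. By Minkowski's inequality, its second moment is $O(\epsilon^{2+D\omega})$. Also $\Pr(|y-Z|\le3w_m)\lesssim\epsilon^{D\omega}\to0$. On the core, $|y-Z|>3w_m$ implies $\mathsf d_m=2-\chi_m^c\ge1$. Lemma 7 applies with $F=2+D\omega$. ∎

## B. Proofs for Section 4

### B.1. Preliminaries

**Lemma 8.** *If $s<2$ and $r\in\mathcal F_2$, then for all $x,x'\in\Omega_X^{[\eta]}$ and $y\in\Omega_Y$,*

$$g(x',y)\le2g(x,y)+C|x-x'|^s.$$

*Proof.* The second differences of $r$ and $r^*$ are $O(|v|^s)$. For $s<1$ this follows from the bound on first differences. If $|x-x'|\le\eta$, then $2x-x'\in\Omega_X$. Since $g\ge0$,

$$g(x',y)\le g(x',y)+g(2x-x',y)\le2g(x,y)+C|x-x'|^s.$$

If $|x-x'|>\eta$, use $g\le2$. ∎

After rescaling the prompts and enlarging $L$, every level-$j$ cube $Q$ and every $x\in Q$ satisfy

$$g_Q(y)\le2g(x,y)+Le_j,\qquad g(x,y)\le2g_Q(y)+Le_j. \tag{4}$$

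For $r\in\mathcal F_1$, Lemma 8 and (1) also give

$$|y^*(x)-y^*(x')|\lesssim|x-x'|^{s/a}. \tag{5}$$

An evaluation to accuracy $e$ is *accurate* if it is within $e$ of $r_Q(y)$. A call is sub-Gaussian with variance proxy $1+\sigma^2$, so accuracy fails with probability at most $2e^{-\Lambda}$. Since $r_Q+g_Q$ is constant in $y$, a response evaluated at least as highly as $y$ has gap at most $g_Q(y)+2e$.

We always take $J=O(m)$. All failure events below have probability $O(e^{-\Lambda})$, and there are polynomially many in $1/\epsilon$. For large $C_0$, their union has probability at most $\epsilon$. If the algorithm would exceed its stated budget, it stops and returns an arbitrary policy. Failures then add at most $2\epsilon$ to the expected regret.

**Sampled prompts.** Each algorithm below consists of $O(\log(1/\epsilon))$ batches. Within a batch, all calls use cubes of one level. Suppose a batch needs at most $q$ calls in each level-$j$ cube. Since $P_X(Q)\gtrsim2^{-jd_X}$, a Chernoff bound shows that

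$$O\bigl((q+\Lambda)2^{jd_X}\bigr) \tag{6}$$

i.i.d. prompts supply them all, except with probability $e^{-\Lambda}$ per cube. We assign prompts to pending calls using only the cube that contains them. The assigned prompts are then independent with laws $P_X\mid Q$, as required.

### B.2. Elimination for $\mathcal F_2$

This argument is standard. Fix a level-$m$ cube $Q$ with center $x$, and let $G_j$ be a $w_j$-net of $\Omega_Y$. Initially all of $G_0$ is active. For $j=0,\dots,m$:

1. Evaluate the active points at $Q$ to accuracy $e_j$.
2. Keep those whose estimate is within $(3L+2)e_j$ of the largest.
3. Activate the points of $G_{j+1}$ within $2w_j$ of a kept point.

By (1) and (4), a point of $G_j$ nearest to $y^*(x)$ has $g_Q\le3Le_j$. By induction it is active, and it is kept because $g_Q\ge0$. Every kept point therefore has $g_Q\le(6L+4)e_j$, and so lies within $O(\rho_j)$ of $y^*(x)$ or $y^\dagger(x)$.

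Thus $O((\rho_j/w_j)^D)$ points are active at step $j$. The cost per cube is $\widetilde O(\epsilon^{-2-D\omega})$, and any point kept at step $m$ has gap $O(\epsilon)$ throughout $Q$. By (6), $\widetilde O(\epsilon^{-E_0})$ sampled prompts suffice.

This proves the third bound in Theorem 3, and also the first two when $\kappa\le0$.

### B.3. Proof of Lemma 4

For a level-$j$ interval $I$, define its *size*, its *tube* and its near-optimal set:

$$\mu(I)=w_j+\operatorname{diam}y^*(I),\qquad\mathcal T_I=\bigcup_{x\in I}B(y^*(x),\eta w_j),\qquad\mathcal S_I=\{y:g_{Q_I}(y)\le(3L+2)e_j\}.$$

The tube lies in $\Omega_Y$. By (1) and (4), $g_{Q_I}\le3Le_j$ on it, so $\mathcal T_I\subset\mathcal S_I$.

By (5), $y^*(I)$ is connected. Take two of its points at maximal distance. Every hyperplane orthogonal to the segment between them meets $y^*(I)$, and hence meets $\mathcal T_I$ in at least a disc of radius $\eta w_j$. The tube also contains a ball of that radius. Therefore $\lambda(\mathcal T_I)\gtrsim w_j^{D-1}\mu(I)$, and for large $C_1$,

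$$\nu_j\lambda(\mathcal T_I)\ge\Lambda\mu(I)/\ell. \tag{7}$$

**The blocks.** Call $I$ *visible* if $\nu_j\lambda(\mathcal S_I)\ge\Lambda$, and *hidden* otherwise. By (7), a hidden interval has $\mu(I)<\ell$. By (5), a level-$J$ interval has $\mu(I)\lesssim\ell$.

Starting from $[0,1]$, bisect every visible interval of level below $J$. The resulting leaves partition the line, and each has size $O(\ell)$. Their sizes sum to at least $1\ge\ell$, because $w_j\ge t_j$.

Group the leaves from left to right, closing a block when its total size reaches $\ell$. Attach any remainder to the last block. Each block has total size between $\ell$ and $O(\ell)$, so $y^*$ has diameter $O(\ell)$ on it. This partition depends only on $r$.

**The good event.** Except with probability $O(2^Je^{-\Lambda})$, all of the following hold.

1. Each visible $I$ has $\Pi_I\cap\mathcal S_I\ne\emptyset$.
2. Each hidden $I$ has $|\Pi_I\cap\mathcal S_I|\le8\Lambda$.
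3. Each block has a leaf $I$ with $\Pi_I\cap\mathcal T_I\ne\emptyset$.

The first two are Poisson tail bounds. For the third, the total number of hits in a block is Poisson with mean at least $\Lambda$, by (7) and independence. Assume these events and that all evaluations are accurate.

**The search regions are correct.** We claim that $\mathcal S_I\subset\mathcal W_I$ whenever all proper ancestors of $I$ are visible. This is clear at the root.

Suppose it holds for a visible parent $I'$ of a level-$j$ interval $I$. By event 1, $g_{Q_{I'}}(\widehat y_{I'})\le(3L+4)e_{j-1}$. Fix $x\in I$. By (4) and (1), both $\widehat y_{I'}$ and all of $\mathcal S_I$ lie within $O(\rho_j)$ of $y^*(x)$. The claim follows for large $C_2$.

**Each block has a good mark.** Take the leaf $I$ supplied by event 3, and a point $z\in\Pi_I\cap\mathcal T_I$. By the claim, $z$ is evaluated.

If $I$ is visible, it has level $J$. Its mark $\widehat y_I$ has gap $O(\delta)$, and so lies within $O(\ell)$ of $y^*(I)$.

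If $I$ is hidden, every point evaluated at least as highly as $z$ belongs to $\mathcal S_I$. By event 2 there are at most $8\Lambda$ such points, so $z$ is a mark. It lies within $w_j<\ell$ of $y^*(I)$.

Since $y^*$ has diameter $O(\ell)$ on the block, the lemma follows for large $C_3$. ∎

### B.4. Proof of Lemma 5

Initially all columns are alive and $v(i)=-\infty$. Repeat the following two steps at most $\lfloor\log_2P\rfloor+1$ times, stopping if no column is alive.

*Raise.* In each row $i$, read $\lceil8\Lambda/\phi\rceil$ independent, uniformly random alive columns. Replace $v(i)$ by the maximum of its old value and these entries.

*Discard.* Read each alive column $z$ in $N=\lceil12\Lambda/\phi\rceil$ independent, uniformly random rows. Discard $z$ if $V(i,z)>v(i)$ in at most $\phi N/2$ of these reads.

Consider one repetition. A row misses its top $\phi/8$ fraction of alive columns, rounded up, with probability at most $e^{-\Lambda}$. If no row does so, then in every row at most a $\phi/8$ fraction of alive columns exceed $v(i)$.

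Let $p(z)$ be the fraction of rows with $V(i,z)>v(i)$ after the raising step. Its average over alive columns is at most $\phi/8$. So at least half of them have $p(z)\le\phi/4$.

By Chernoff's bounds, a column with $p(z)\le\phi/4$ survives with probability at most $e^{-\phi N/12}\le e^{-\Lambda}$. A column with $p(z)>\phi$ is discarded with probability at most $e^{-\phi N/8}\le e^{-\Lambda}$.

Outside these failures, each repetition discards at least half the alive columns, so none remains at the end. Every column has $p(z)\le\phi$ when discarded, and $v$ never decreases.

Finally, the number of reads of a given row in a discarding step is binomial with mean at most $PN/M$. It exceeds $8(PN/M+\Lambda)$ with probability at most $e^{-\Lambda}$. A union bound completes the proof. ∎

### B.5. Proof of Theorem 3 for $\kappa>0$

For chosen prompts, take $J=\lceil\theta m\rceil$. For sampled prompts, take $J=\lceil\theta'm\rceil$, where

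$$\theta'=\frac{2+D/b+\zeta}{2+D/b-\omega+\zeta}.$$

We have $1<\theta'\le\theta\le a/b$, because $1/\theta=1-\omega/(2+D/b)\ge1-b\omega=b/a$. In both cases, therefore, $\delta\le\epsilon$ and $\ell\gtrsim w_m$.

For the analysis, draw all entries of the Stage 2 matrices after Stage 1 and before any is read. They are independent of the sampling in Lemma 5, and there are polynomially many. We may thus assume that all their evaluations are accurate and that Lemmas 4 and 5 succeed throughout.

**Regret.** Fix a line and a level $j<m$, so that $\phi=\epsilon/e_j<1$. Assign each level-$m$ cube on the line to a block containing its center.

For a block $\mathcal B$ of length $|\mathcal B|$, let $i\le m$ be the largest level with $t_i\ge|\mathcal B|$. The block meets the interiors of at most two level-$i$ intervals $W$, and lies in $W^+$ for each. So $z_{\mathcal B}$ is a column of the corresponding matrices.

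Let $Q$ be a row assigned to $\mathcal B$, with center $x$. By Lemma 4, the net defining $V(Q,z_{\mathcal B})$ contains a point within $w_m$ of $y^*(x)$. By (4), this point has $g_Q\le3L\epsilon$. Consequently, whenever the selected entry is at least $V(Q,z_{\mathcal B})$, the resulting candidate has $g_Q\le(3L+2)e_j$.

By Lemma 5, each of the two matrices has at most $\phi t_i/t_m$ exceptional rows. If $i=m$, this number is less than one, so there are none. If $i<m$, then $t_i<2|\mathcal B|$, so the block has at most $4\phi|\mathcal B|/t_m$ exceptional rows.

Sum over the blocks and include the error of Stage 3. For every $j<m$,

$$\frac{\#\{Q\text{ on the line}:g_Q(\widehat y_Q)>(3L+4)e_j\}}{2^m}\le\frac{4\epsilon}{e_j}.$$

Since $g\le2$, the average of $g_Q(\widehat y_Q)$ over the line is at most

$$(3L+4)e_{m-1}+\sum_{j=1}^{m-1}(3L+4)e_{j-1}\frac{4\epsilon}{e_j}+8\epsilon\lesssim m\epsilon.$$

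By (4) and the density bounds on $P_X$, the regret is $O(\epsilon\log(1/\epsilon))$.

**Cost of Stage 1.** The region $\mathcal W_I$ is independent of $\Pi_I$, and $\nu_j\rho_j^D\ge\Lambda$. Except with probability $e^{-\Lambda}$, it contains $O(\nu_j\rho_j^D)$ sampled points. Each level-$j$ interval therefore uses at most $q_j$ calls, where

$$2^jq_j=\widetilde O\bigl(t_j^{-1}\ell^{-1}w_j^{1-D}\rho_j^De_j^{-2}\bigr)=\widetilde O\bigl(\ell^{-1}e_j^{1/a-A}\bigr)\le\widetilde O(\delta^{-A}).$$

The last step uses $A>1/a$. With chosen prompts, all lines together cost $\widetilde O(\epsilon^{-\zeta}\delta^{-A})$.

A level-$j$ cube is used by at most $2^{(m-j)_+(d_X-1)}$ lines. By (6), the cost with sampled prompts is $\widetilde O(\delta^{-\zeta}\delta^{-A})$.

**Cost of Stages 2 and 3.** A level-$i$ matrix has $M=2^{m-i}$ rows and $P=O(\Lambda2^{J-i})$ columns. Lemma 5 reads $\widetilde O(2^{J-m}e_j/\epsilon)$ entries per row. Each entry costs $\widetilde O(e_j^{-2}(\ell/w_m)^D)$ calls.

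Each cube belongs to $O(m^2)$ matrices, and $e_j\ge\epsilon$. The cost per cube is therefore

$$\widetilde O\bigl(2^{J-m}\epsilon^{-2}(\ell/w_m)^D\bigr)=\widetilde O\bigl(t_m\,\delta^\kappa\epsilon^{-2-D/b}\bigr).$$

This also covers Stage 3. Summing over cubes, or using (6), gives $\widetilde O(\epsilon^{-\zeta-2-D/b}\delta^\kappa)$ in either protocol.

**Total.** With chosen prompts, (2) shows that both costs are $\widetilde O(\epsilon^{-E})$. With sampled prompts, the choice of $\theta'$ makes both costs $\widetilde O(\epsilon^{-(A+\zeta)\theta'})$, and

$$(A+\zeta)\theta'=A+\zeta+\omega-\frac{\omega\kappa}{A+\kappa+\zeta}=E_{\rm iid}.$$

Stage 1 uses $J+1$ batches. All matrices in Stage 2 can be processed in parallel in $O(\log(1/\epsilon))$ batches. Choosing the largest $m$ whose budget is at most $n$ proves the theorem. ∎
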